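# Policy Gradient Methods in Risk-Sensitive Deep Structured Teams: Convergence from Every Initial Strategy with Sharp Rates up to Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies model-based policy gradient and natural policy gradient methods for linear quadratic deep structured teams with exponential cost. Fathi, Arabneydi and Aghdam established convergence for a small risk factor or a large population, given a stabilizing initial strategy of finite cost and a small step size. We remove these three requirements by evaluating each gradient at a risk factor that is temporarily lowered, possibly below zero. Let $\lambda^*$ be the breakdown value of the risk factor $\lambda$, and let $\delta=1-\lambda/\lambda^*$. For every $0\le\lambda<\lambda^*$ and every initial strategy, stabilizing or not, accuracy $\varepsilon$ is reached in $O(\delta^{-2}\log(1/\varepsilon))$ gradient iterations or $O(\delta^{-1}\log(1/\varepsilon))$ natural gradient iterations. No parameter needs tuning, and for fixed sub-population proportions the constants do not depend on the number of agents. Both exponents of $\delta$ are optimal among convergent step-size sequences.

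## I. Introduction

Operators of large networks, such as power grids and vehicle fleets, care about rare and costly excursions as well as average performance. The exponential criterion [3], [4] expresses this concern, but it makes policy search difficult. A feedback gain has finite cost only if it meets an $H_\infty$ bound [5]. The set of such gains shrinks as the risk factor grows and disappears at a breakdown value. Near that value, finding a valid starting point is itself a robust control problem.

Deep structured teams [2] are networks whose agents interact through a few weighted averages of their states and actions. Their optimal strategy has a number of parameters that does not grow with the population. Fathi, Arabneydi and Aghdam [1, Theorem 2] showed that policy gradient and natural policy gradient descent find this strategy when the risk factor is small or the population is large, so that the problem is close to the risk-neutral one of [6]. They assume a stabilizing initial strategy of finite cost and a small step size.

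More is known for a single agent. From a gain that meets the $H_\infty$ bound, natural policy gradient converges at a globally sublinear and locally linear rate [7], and dual-loop policy iteration converges linearly [8]. In continuous time, all stationary points are optimal [9]. Discount annealing [10] finds a stabilizing gain but does not enforce the $H_\infty$ bound. Nonsmooth search can reduce the $H_\infty$ norm from a stabilizing gain [11], with $\tilde O(\varepsilon^{-3})$ function evaluations [12]. The closest result on initialization is due to Lee [13], who combines damped value iteration with gradient steps for the controller and the disturbance. It allows non-stabilizing gains, but it needs a positive definite state weight and two suitably small step sizes, and its rate is not related to the distance from breakdown.

In this paper, we keep the search directions of [1] and adapt only the risk factor at which they are evaluated. Every gain has finite cost when the risk factor is negative, so we can always use the largest factor, up to the desired one, at which the sensitivity of the cost stays below a cap. We prove convergence from every initial strategy and determine the dependence of the rate on the distance from breakdown.

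The proof uses the classical change of variables of linear matrix inequalities [14], which was applied to policy optimization in [9], [15], [16]. Here the risk factor is included among the convex variables, which yields a gradient domination constant that stays bounded at breakdown. The continuation idea is related to [10], and the doubling of the cap is borrowed from barrier methods [17].

Section II states the problems, and Sections III and IV solve them. Section V gives an example, Section VI discusses implementation, and Section VII concludes.

## II. Problem Formulation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\mathrm{He}(Z)=Z+Z^\top$. A matrix is stable if its spectral radius is below one.

### A. Model

The model is that of [1]. There are $n$ agents in $S$ sub-populations of sizes $n(s)$. Sub-population $s$ has $f(s)$ features, whose influence factors satisfy $\frac1{n(s)}\sum_i\alpha^{i,j}(s)\alpha^{i,j'}(s)=\mathbb 1(j=j')$. The deep states $\bar x^j_t(s)=\frac1{n(s)}\sum_i\alpha^{i,j}(s)x^i_t$ are stacked in $\bar{\mathbf x}_t$, and $\bar{\mathbf u}_t$ is defined likewise. Agent $i$ of sub-population $s$ obeys

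$$x^i_{t+1}=A(s)x^i_t+B(s)u^i_t+\sum_{j}\alpha^{i,j}(s)\big(\bar A^j(s)\bar{\mathbf x}_t+\bar B^j(s)\bar{\mathbf u}_t\big)+w^i_t. \tag{1}$$

The noises are independent, centered and Gaussian, with covariances $\Sigma_w(s)\succ0$. With weights $\mu(s)>0$, the per-step team cost is

$$\bar c_t=\sum_{s=1}^S\frac{\mu(s)}{n(s)}\sum_{i=1}^{n(s)}\Big(x^{i\top}_tQ(s)x^i_t+u^{i\top}_tR(s)u^i_t+\bar{\mathbf x}_t^\top\bar Q(s)\bar{\mathbf x}_t+\bar{\mathbf u}_t^\top\bar R(s)\bar{\mathbf u}_t\Big).$$

We give the deep state the index $0$. Let $A(0)$ be $\mathrm{diag}(I_{f(s)}\otimes A(s))_{s=1}^S$ plus the matrix with block rows $\bar A^j(s)$. Let $Q(0)=\mathrm{diag}(\mu(s)I_{f(s)}\otimes Q(s))_{s=1}^S+\sum_s\mu(s)\bar Q(s)$. Define $B(0)$ and $R(0)$ in the same way.

**Assumption 1.** For $s=0,\dots,S$, we have $Q(s)\succeq0$ and $R(s)\succ0$, the pair $(A(s),B(s))$ is stabilizable, and $(A(s),Q(s)^{1/2})$ is observable.

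This assumption is in force throughout. It consists of Parts (I) and (II) of [1, Assumption 1], in their observable form. An unobservable mode would make the stabilizing Riccati solution singular, whereas [1] requires a positive definite solution. We use neither Part (III) nor [1, Assumption 2].

### B. Problem statement

A strategy $\boldsymbol\theta=(\theta(0),\dots,\theta(S))$ prescribes

$$u^i_t=-\theta(s)\Big(x^i_t-\sum_j\alpha^{i,j}(s)\bar x^j_t(s)\Big)-\sum_j\alpha^{i,j}(s)\,[\theta(0)\bar{\mathbf x}_t]^j(s), \tag{2}$$

where $[\cdot]^j(s)$ selects the block of feature $j$ of sub-population $s$. For given initial states, its cost is

$$J_{n,\lambda}(\boldsymbol\theta)=\limsup_{T\to\infty}\frac1{\lambda T}\log\mathbb E\exp\Big(\lambda\sum_{t=1}^T\bar c_t\Big).$$

The value $\lambda=0$ stands for the average cost.

**Problem 1.** Compute the optimal strategy by gradient or natural gradient steps, from an arbitrary initial strategy and for every risk factor below breakdown.

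**Problem 2.** Determine how the number of iterations must grow as the risk factor approaches breakdown.

## III. Main Results for Problem 1

### A. Reduction to one Riccati equation

We use an orthogonal form of the gauge transformation of [2]. Complete the vectors $\alpha^{\cdot,j}(s)/\sqrt{n(s)}$ to an orthonormal basis with vectors $o^l$, $l\le\nu(s):=n(s)-f(s)$. Take as coordinates $\sqrt n\,\bar{\mathbf x}_t$ and $\sqrt{n\mu(s)/n(s)}\sum_io^l_ix^i_t$, and transform the actions in the same way.

Under (1) and (2), these coordinates form independent systems: $\nu(0):=1$ of type $0$, and $\nu(s)$ of type $s$. A system of type $s$ has data $A(s),B(s),Q(s),R(s)$, feedback $-\theta(s)$, and noise covariance

$$W(0)=\mathrm{diag}\Big(\tfrac n{n(s)}I_{f(s)}\otimes\Sigma_w(s)\Big)_{s=1}^S,\qquad W(s)=\tfrac{n\mu(s)}{n(s)}\Sigma_w(s)\quad(s\ge1).$$

Their per-step costs add up to $n\bar c_t$. Types with $\nu(s)=0$ are dropped, since $\theta(s)$ then has no effect.

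Let $A,B,Q,R,W,K$ be the block diagonal matrices with one block of each type, the blocks of $K$ being the $\theta(s)$. All gains below have this structure. We call $(A,B,Q,R,W)$ the *reduced model* and denote its state dimension by $d$. It depends on the population only through the proportions $n(s)/n$.

Put $A_K=A-BK$ and $Q_K=Q+K^\top RK$. The pair $(A_K,Q_K^{1/2})$ is observable by the eigenvector test. For $\beta\in\mathbb R$, call $(K,\beta)$ *admissible* if there is $P\succ0$ such that, with $X=P^{-1}$,

$$N:=X-\beta W\succ0,\qquad P=Q_K+A_K^\top N^{-1}A_K,\qquad F:=XN^{-1}A_K\ \text{is stable}. \tag{3}$$

Such a stabilizing solution is unique. Define

$$J(K,\beta)=-\beta^{-1}\log\det(I-\beta WP),\qquad J(K,0)=\mathrm{tr}(WP), \tag{4}$$

and set $J=\infty$ at inadmissible pairs. Then $J$ is a sum of block costs $J_s$.

**Lemma 1 (known facts [3]–[5], [7]).** Every pair with $\beta<0$ is admissible. A pair with $\beta\ge0$ is admissible if and only if $A_K$ is stable and

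$$\beta\max_{|z|=1}\|Q_K^{1/2}(zI-A_K)^{-1}W^{1/2}\|^2<1.$$

If $\lambda\ge0$ and $(K,2\lambda/n)$ is admissible, then

$$J_{n,\lambda}(\boldsymbol\theta)=\sum_s\frac{\nu(s)}n\,J_s\big(\theta(s),2\lambda/n\big). \tag{5}$$

*Proof.* For $\beta<0$, (3) is the Riccati equation of the regulator for $(A_K,I)$ with weights $Q_K$ and $(|\beta|W)^{-1}$. For $\beta\ge0$, the statement is Lyapunov's theorem or the bounded real lemma. Observability gives $P\succ0$ in each case. Finally, (4) is the classical value of $\lim\frac2{\beta T}\log\mathbb E\exp(\frac\beta2\sum_tc_t)$ for one system with per-step cost $c_t$, and independence gives (5). ∎

The linearization of (3) in $P$ is the invertible map $Z\mapsto Z-F^\top ZF$. Hence the admissible set is open, and $P$ and $J$ are smooth on it. For each $K$, the admissible $\beta$ form an interval $(-\infty,\beta_c(K))$. Let

$$\beta^*=\sup_K\beta_c(K),\qquad\lambda^*=\frac{n\beta^*}2,\qquad\delta=1-\frac\lambda{\lambda^*},\qquad J^*(\beta)=\inf_KJ(K,\beta).$$

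Stabilizability gives $\beta^*>0$. The regime considered in [1] is $\delta\approx1$.

### B. A comparison identity

For an admissible pair, define

$$\begin{gathered}V=(W^{-1}-\beta P)^{-1},\qquad\Sigma=F\Sigma F^\top+V,\qquad\Lambda=P\Sigma P,\\ E=RK-B^\top N^{-1}A_K,\qquad H=R+B^\top N^{-1}B,\qquad Y=KX,\qquad L=PFX.\end{gathered} \tag{6}$$

Write $\langle Z_1,Z_2\rangle_\Lambda=\mathrm{tr}(Z_1\Lambda Z_2^\top)$, with norm $\|\cdot\|_\Lambda$, and let $N_\tau=X-\tau\beta W$. From (6) and $\frac d{d\tau}N_\tau^{-1}=\beta N_\tau^{-1}WN_\tau^{-1}$, we get

$$V=W+\beta WN^{-1}W,\qquad\Lambda=L\Lambda L^\top+PVP,\qquad PVP=\int_0^1N_\tau^{-1}WN_\tau^{-1}d\tau, \tag{7}$$

$$J(K,\beta)=h(X,\beta):=\int_0^1\mathrm{tr}(WN_\tau^{-1})\,d\tau. \tag{8}$$

The function $h$ is positive and jointly convex in $(X,\beta)$. Its partial derivative $h_\beta=\int_0^1\tau\|W^{1/2}N_\tau^{-1}W^{1/2}\|_F^2\,d\tau$ is positive. In particular, for $b>0$,

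$$J(K,\beta)\ge b^{-1}\log\det(I+bWP)\qquad\text{if }\beta\ge-b. \tag{9}$$

We also use the scalars

$$m=h_\beta+\|W^{1/2}L\|_\Lambda^2,\qquad e^2=\mathrm{tr}(E\Sigma E^\top)=\|EX\|_\Lambda^2,\qquad r=(1+\|K\|^2)e^2. \tag{10}$$

Given a second admissible pair $(K',\beta')$, its quantities are primed. We write $\Delta X=X'-X$ and $\hat X=(X+X')/2$, and similarly for $Y$, $L$, $N$, $N_\tau$ and $\beta$. Put $\hat h=h(\hat X,\hat\beta)$ and $U=(K'-K)X'$.

**Lemma 2.** Any two admissible pairs satisfy

$$J'-J\ \ge\ 2(\hat h-J)\ =\ m\,\Delta\beta+2\langle EX,U\rangle_\Lambda+\mathcal B, \tag{11}$$

where

$$\mathcal B=\|Q^{1/2}\Delta X\|_\Lambda^2+\|R^{1/2}\Delta Y\|_\Lambda^2+\|N'^{1/2}\Delta L\|_\Lambda^2+\frac12\int_0^1\|\hat N_\tau^{-1/2}\Delta N_\tau N_\tau^{-1}W^{1/2}\|_F^2\,d\tau.$$

Consequently, $\partial_\beta J=m$ and $G:=\nabla_KJ=2E\Sigma$.

*Proof.* The inequality is the convexity of $h$. Multiplying the Riccati equation by $X$ on both sides gives

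$$X=XQX+Y^\top RY+L^\top NL,\qquad NL=AX-BY.$$

Expanding $\Delta L^\top N'\Delta L$ shows that

$$L'^\top N'L'-L^\top NL=\mathrm{He}\big(L^\top(A\Delta X-B\Delta Y)\big)-L^\top(\Delta X-\Delta\beta W)L+\Delta L^\top N'\Delta L.$$

Since $\Delta Y=K\Delta X+U$, equation (3) also gives

$$XQ\Delta X+Y^\top R\Delta Y+L^\top(A\Delta X-B\Delta Y)=\Delta X+XE^\top U.$$

Subtracting the equations for $X'$ and $X$ therefore yields

$$L^\top\Delta XL-\Delta X=\mathrm{He}(XE^\top U)+\Delta\beta L^\top WL+\Delta XQ\Delta X+\Delta Y^\top R\Delta Y+\Delta L^\top N'\Delta L.$$

Take the trace against $\Lambda$ and use (7). Then $-\mathrm{tr}(PVP\Delta X)$ equals $2\langle EX,U\rangle_\Lambda+\Delta\beta\|W^{1/2}L\|_\Lambda^2$ plus the first three terms of $\mathcal B$.

Next, insert

$$\hat N_\tau^{-1}-N_\tau^{-1}=-\tfrac12N_\tau^{-1}\Delta N_\tau N_\tau^{-1}+\tfrac14N_\tau^{-1}\Delta N_\tau\hat N_\tau^{-1}\Delta N_\tau N_\tau^{-1}$$

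in (8). By (7), $2(\hat h-J)$ equals $-\mathrm{tr}(PVP\Delta X)+h_\beta\Delta\beta$ plus the last term of $\mathcal B$. This proves (11).

Finally, as $(K',\beta')\to(K,\beta)$, the term $2\langle EX,U\rangle_\Lambda$ equals $\langle2E\Sigma,K'-K\rangle$ to first order. Since $\mathcal B\ge0$ and $J$ is differentiable, (11) identifies the derivatives. ∎

The gradient $G$ and the natural gradient $G\Sigma^{-1}=2E$ are the blockwise directions of [1], [7]. Our scaling only multiplies $G$ by the common factor $n$.

For $a\ge1$, let $\Omega_a$ be the set of admissible pairs with $\beta\ge-a$ and $P\preceq aI$. In the lemmas below, $c$ and $C$ are positive constants that depend only on the reduced model and on $a$ or $b$.

**Lemma 3.**

1. If $(K,\beta)$ is admissible and $\beta\ge-b$, where $b>0$, then $X\preceq CI$. In particular, $\beta^*<\infty$.
2. On $\Omega_a$, we have $\|K\|\le C$, $\Sigma\succeq V\succeq cI$, and $\|H\|+\mathrm{tr}\,\Sigma\le C(1+m)$.
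3. For each $M$, the set $\Omega_a\cap\{m\le M\}$ is compact.
4. There is $\zeta\in(0,1]$ such that $\Omega_a\cap\{|\beta|\le\zeta\}$ lies in a compact set of admissible pairs.

*Proof.* 1) Since $N^{-1}\succeq(X+bW)^{-1}$,

$$x^\top Px\ge\min_{u,v}\big[x^\top Qx+u^\top Ru+v^\top(bW)^{-1}v+x_+^\top Px_+\big],\qquad x_+=Ax+Bu+v.$$

Iterate $d$ times and drop the terminal term. The resulting quadratic form does not depend on $(K,\beta)$. It vanishes only if $QA^tx=0$ for all $t<d$, so it is positive definite. The bound on $\beta^*$ follows from $\beta W\prec X$.

2) We have $K^\top RK\preceq P$ and $V^{-1}\preceq W^{-1}+a^2I$. Differentiating $\beta h=\log\det X-\log\det N$ in $\beta$, and using convexity, gives

$$\mathrm{tr}(WN^{-1})=h+\beta h_\beta\le\mathrm{tr}(WP)+2\beta h_\beta\le C(1+m).$$

This bounds $H$ and $V$. Moreover, $\Sigma-V=XL\Lambda L^\top X$ has trace at most $Cm$.

3) On this set, $K,\beta,P,X,N^{-1}$ and $\Sigma$ are bounded. At a joint limit point the Riccati equation holds, and $\Sigma=F\Sigma F^\top+V$ with $\Sigma\succeq0$ and $V\succ0$. Thus $F$ is stable and the limit belongs to the set.

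4) The set $\Omega_a$ is bounded. At a limit point $(K,0)$, some $P\succ0$ satisfies $P=Q_K+A_K^\top PA_K$, so $A_K$ is stable by observability. The inadmissible points of the closure of $\Omega_a$ thus form a compact set that misses $\{\beta=0\}$. ∎

The constant in the next lemma does not involve $\Sigma$, which becomes unbounded at breakdown.

**Lemma 4 (uniform gradient domination).** For each $b\ge1$ there is $C_b$ such that any two admissible pairs with $\beta,\beta'\ge-b$ satisfy

$$\|U\|_\Lambda^2\le C_b(1+\|K\|^2)\big(\mathcal B+m(\Delta\beta)^2\big), \tag{12}$$

$$m\,\Delta\beta-\tfrac12m|\Delta\beta|\le J'-J+C_br, \tag{13}$$

$$m(\beta^*-\beta)\le C_b(1+r). \tag{14}$$

In particular, $J(K,\beta)-J^*(\beta)\le C_br$.

*Proof.* By Lemma 3(1), the matrices $X'$, $N'$ and $\hat N_\tau$ are bounded, and $|\Delta\beta|\le b+\beta^*$. Put $\xi^2=\mathcal B+m(\Delta\beta)^2$.

By observability, there is $O$ such that $A_0=A-OQ^{1/2}$ is nilpotent. Choose an invertible $\Theta$ with $\|\Theta A_0\Theta^{-1}\|\le\frac12$. The relation $N'L'-NL=A\Delta X-B\Delta Y$ reads

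$$\Delta XL=A_0\Delta X+\Xi,\qquad\Xi=OQ^{1/2}\Delta X-B\Delta Y-N'\Delta L+\Delta\beta WL,$$

and $\|\Xi\|_\Lambda\le C\xi$. Using $\Delta X=\Delta N_\tau+\tau\Delta\beta W$ and (7), we also get

$$\mathrm{tr}(\Delta XPVP\Delta X)=\int_0^1\|\Delta XN_\tau^{-1}W^{1/2}\|_F^2\,d\tau\le C\big(\mathcal B+h_\beta(\Delta\beta)^2\big)\le C\xi^2.$$

Since $\Lambda=L\Lambda L^\top+PVP$, it follows that

$$\|\Theta\Delta X\|_\Lambda\le\|\Theta\Delta XL\|_\Lambda+C\xi\le\tfrac12\|\Theta\Delta X\|_\Lambda+C\xi.$$

Hence $\|\Delta X\|_\Lambda\le C\xi$, and $U=\Delta Y-K\Delta X$ gives (12).

By (12), Young's inequality and the bound on $|\Delta\beta|$,

$$2|\langle EX,U\rangle_\Lambda|\le C\sqrt r\,\big(\sqrt{\mathcal B}+\sqrt m\,|\Delta\beta|\big)\le\mathcal B+\tfrac12m|\Delta\beta|+Cr.$$

Substitution in (11) gives (13). For $\beta'>\beta$, it also gives $m\Delta\beta\le4(\hat h-J)+Cr$. To obtain (14), it suffices to show that $\hat h-J\le C(1+r)$ and let $\beta'\uparrow\beta^*$. We use $\hat N_\tau\succeq N_\tau/2$.

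If $\beta\le\beta^*/2$, then $\hat h-J\le J\le J^*(\beta)+Cr\le J^*(\beta^*/2)+Cr$.

If $\beta>\beta^*/2$, then $P\preceq2W^{-1}/\beta^*$ and $\hat\beta>\beta^*/2$, and

$$\hat\beta(\hat h-J)\le\hat\beta\hat h-\beta J=\log\det(P\hat X)-\log\det(N^{-1}\hat N)\le\log\det(I+PX')\le C.\qquad∎$$

### C. Model-based approach

Fix $\lambda\ge0$ and let $\beta^\circ=2\lambda/n$. For a cap $M\ge1$, define

$$\Phi_M(K)=\min_{\beta\le\beta^\circ}\big[J(K,\beta)-M\beta\big]. \tag{15}$$

**Lemma 5.** For every gain $K$, the minimum in (15) is finite and is attained at a unique point $\beta(K,M)$. At that point $m\le M$, with equality if $\beta(K,M)<\beta^\circ$.

*Proof.* Take $K'=K$ in (11). The integral in $\mathcal B$ is positive when $\Delta\beta\ne0$, so $J(K,\cdot)$ is strictly convex. It is also positive and increasing, so $m\to0$ as $\beta\to-\infty$.

Suppose $m$ stayed bounded as $\beta\uparrow\beta_c(K)$. Then $J$ would stay bounded, and so would $P$ by (9). Lemma 3(3) would make $(K,\beta_c(K))$ admissible, a contradiction. Thus $m=M$ has exactly one root, and $\beta(K,M)$ is the smaller of this root and $\beta^\circ$. ∎

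**Lemma 6 (descent).** Let $\beta=\beta(K,M)$, and evaluate $E,G,H,e$ at $(K,\beta)$.

1. Let $0<t\le1/(2\|H\|)$ and $K_+=K-2tE$. Then $\Phi_M(K)-\Phi_M(K_+)\ge2te_+^2$, where the subscript $+$ refers to the pair $(K_+,\beta(K_+,M))$.
2. Let $(K,\beta)\in\Omega_a$ and $0<t\le c/(M^2(1+\|G\|_F^2))$. Then $J(K-tG,\beta)\le J(K,\beta)-\frac t2\|G\|_F^2$.

*Proof.* 1) Apply (11) with $(K_+,\beta_+)$ as the unprimed pair and $(K,\beta)$ as the primed one, so that $U=2tEX$. Since $EX=RY-B^\top L$, we have $EX-E_+X_+=R\Delta Y-B^\top\Delta L$. The matrix $[R^{1/2},\,-B^\top N^{-1/2}]$ has squared norm $\|H\|$, so

$$\mathcal B\ge\|H\|^{-1}\|EX-E_+X_+\|_{\Lambda_+}^2.$$

Lemma 5 gives $(m_+-M)(\beta-\beta_+)\ge0$. Therefore

$$\Phi_M(K)-\Phi_M(K_+)\ge4t\langle E_+X_+,EX\rangle_{\Lambda_+}+2t\|EX-E_+X_+\|_{\Lambda_+}^2\ge2te_+^2.$$

2) We show that every perturbation $\Delta$ with $\|\Delta\|_F\le cM^{-2}$ satisfies

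$$J(K+\Delta,\beta)\le J(K,\beta)+\langle G,\Delta\rangle+CM^2(1+e^2)\|\Delta\|_F^2. \tag{16}$$

The claim then follows with $\Delta=-tG$, because $\Sigma\succeq cI$ gives $e\le C\|G\|_F$. If $|\beta|\le\zeta$, then (16) follows from Lemma 3(4) and the smoothness of $J$. Assume from now on that $|\beta|>\zeta$.

We use the entropy form of the cost [5]. Let $z=\exp(\mathrm i\omega)$, let $\oint$ denote the average over $\omega$, and set

$$\Pi_K=(zI-A_K)^*W^{-1}(zI-A_K)-\beta Q_K.$$

From (3), $V^{-1}F=W^{-1}A_K$ and $F=A_K+\beta WPF$. Comparing coefficients then gives $\Pi:=\Pi_K=(zI-F)^*V^{-1}(zI-F)$. Since $F$ is stable,

$$\oint\Pi^{-1}=\Sigma,\qquad J(K,\beta)=-\beta^{-1}\oint\log\det(W\Pi).$$

Let $\sigma\le C$ be the least eigenvalue of $\Pi$ over all frequencies, attained at $\omega_0$ with unit eigenvector $v$. The function $v^*\Pi v$ is minimal at $\omega_0$ and has second derivative at most $C$. Hence $v^*\Pi v\le\sigma+C(\omega-\omega_0)^2$, and

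$$CM\ge\mathrm{tr}\,\Sigma\ge\oint(v^*\Pi v)^{-1}\ge c\,\sigma^{-1/2}.$$

Thus $\|\Pi^{-1}\|\le CM^2$ at every frequency.

Now write $\Pi^{-1/2}\Pi_{K+\Delta}\Pi^{-1/2}=I+\Psi_1+\Psi_2$, where

$$\Psi_1=\Pi^{-1/2}(\Delta^\top Z+Z^*\Delta)\Pi^{-1/2},\qquad\Psi_2=\Pi^{-1/2}\Delta^\top(B^\top W^{-1}B-\beta R)\Delta\,\Pi^{-1/2},$$

$$Z=B^\top W^{-1}(zI-A_K)-\beta RK=B^\top W^{-1}(zI-F)-\beta E.$$

The first form of $Z$ gives $\|Z\|\le C$, so $\|\Psi_1+\Psi_2\|\le\frac12$ when $\|\Delta\|_F\le cM^{-2}$. Hence $\Pi_{K+\tau\Delta}\succ0$ for all $\tau\in[0,1]$. If $\beta>0$, this prevents the eigenvalues of $A_{K+\tau\Delta}$ from reaching the unit circle, and it gives the frequency bound of Lemma 1. So $(K+\Delta,\beta)$ is admissible. If $\beta<0$, admissibility is automatic.

The second form of $Z$ and the identity $(zI-F)\Pi^{-1}(zI-F)^*=V$ give

$$\oint\|\Psi_1\|_F^2\le C\|\Delta\|_F^2\oint\|\Pi^{-1}\|\big(\mathrm{tr}\,V+\mathrm{tr}(E\Pi^{-1}E^\top)\big)\le CM^2(1+e^2)\|\Delta\|_F^2.$$

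Also, $\oint|\mathrm{tr}\,\Psi_2|\le CM\|\Delta\|_F^2$ and $\oint\|\Psi_2\|_F^2\le CM^3\|\Delta\|_F^4\le C\|\Delta\|_F^2$.

For Hermitian $\Psi$ with $\|\Psi\|\le\frac12$, we have $|\log\det(I+\Psi)-\mathrm{tr}\,\Psi|\le\|\Psi\|_F^2$. The term $-\beta^{-1}\oint\mathrm{tr}\,\Psi_1$ is the part of the cost increment that is linear in $\Delta$, so it equals $\langle G,\Delta\rangle$. Since $|\beta|>\zeta$, (16) follows. ∎

Let $p=2$ denote policy gradient descent, with direction $D=G$. Let $p=1$ denote natural policy gradient descent, with direction $D=G\Sigma^{-1}$.

**Algorithm 1.** Start from any $K_1$ and from $M_1=1$. At iteration $k$:

1. Set $\beta_k=\beta(K_k,M_k)$ and $\lambda_k=n\beta_k/2$. Evaluate $D_k$ and $r_k$ at $(K_k,\beta_k)$.
2. If $\lambda_k<\lambda$ and $r_k\le1$, set $M_{k+1}=2M_k$ and $K_{k+1}=K_k$.
3. Otherwise, set $M_{k+1}=M_k$ and $K_{k+1}=K_k-\eta_kD_k$.

We consider two step-size rules.

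- **Rule A (no tuning).** For $p=1$, take $\eta_k=1/(2\|H_k\|)$, as in [6], [7]. For $p=2$, take the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $J(K_k-tG_k,\beta_k)\le J(K_k,\beta_k)-\frac t2\|G_k\|_F^2$.
- **Rule B (no line search).** For a fixed $\eta>0$, take $\eta_k=\eta/M_k$ if $p=1$, and $\eta_k=\eta/(M_k^2(1+\|G_k\|_F^2))$ if $p=2$.

Let $\boldsymbol\theta_k$ be the strategy with gain $K_k$.

**Theorem 1.** Let Assumption 1 hold, and let $\boldsymbol\theta_1$ be any strategy of the form (2). There is $\eta_0>0$ such that Algorithm 1, under Rule A or under Rule B with $\eta\le\eta_0$, has the following properties for every $\lambda\ge0$.

**(a)** If $\lambda<\lambda^*$, there is a unique optimal admissible strategy $\boldsymbol\theta^*$. At most $C\delta^{-p}$ iterations have $\lambda_k\ne\lambda$. For every $\varepsilon\in(0,1]$, all but at most

$$C\,\delta^{-p}\log(2/\varepsilon)$$

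iterations satisfy both $\lambda_k=\lambda$ and $J_{n,\lambda}(\boldsymbol\theta_k)-J_{n,\lambda}(\boldsymbol\theta^*)\le\varepsilon$.

**(b)** If $\lambda<\lambda^*$, there is $k_0$ such that, for all $k\ge k_0$,

$$J_{n,\lambda}(\boldsymbol\theta_k)-J_{n,\lambda}(\boldsymbol\theta^*)+\|K_k-K^*\|_F^2\le C(1-c\,\delta^p)^{k-k_0}.$$

**(c)** If $\lambda\ge\lambda^*$, then $0<1-\lambda_k/\lambda^*\le Ck^{-1/p}$ for all $k$.

The constants $\eta_0,c,C$ depend only on the reduced model and $\boldsymbol\theta_1$, except that $c$ and $C$ also depend on $\eta$ under Rule B. They do not depend on $\lambda$ or $\varepsilon$, nor on $n$ when the proportions $n(s)/n$ are fixed.

*Proof.* Let $b=J(K_1,-1)+1$ and $\Gamma=\max\{b+\beta^*,4C_b\}$. Write $\phi_k=\Phi_{M_k}(K_k)$.

*Step 1: an invariant.* We claim that, for all $k$,

$$\phi_k\le bM_k,\qquad\phi_k\le\inf\Phi_{M_k}+\Gamma. \tag{17}$$

First, (17) implies that $(K_k,\beta_k)\in\Omega_a$, with $a$ determined by $b$ and the reduced model. Indeed, the first inequality and $J>0$ give $\beta_k\ge-b$. The second gives $J(K_k,\beta_k)\le J^*(\beta_k)+\Gamma$. If $\beta_k\le\beta^*/2$, this is at most $J^*(\beta^*/2)+\Gamma$, and (9) bounds $P_k$. Otherwise $P_k\preceq2W^{-1}/\beta^*$. Using Lemma 3(2), fix $\eta_0$ so that Rule B meets the step-size conditions of Lemma 6 on $\Omega_a$.

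For $k=1$, (17) holds because $\phi_1\le b$ and $\Phi_1\ge-\beta^*$. A gradient step does not increase $\Phi_M$, by Lemma 6 and (15), so it preserves (17).

Suppose the cap $M$ is doubled at $(K,\beta)$. Then $m=M$ and $r\le1$. Also $\Phi_{2M}(K)\le J-2M\beta\le2\Phi_M(K)\le2bM$, which is the first inequality. For the second, it suffices to compare with gains $K'$ such that $\Phi_{2M}(K')\le2bM$. For these, $\beta'=\beta(K',2M)\ge-b$. By (13) and (14),

$$\begin{aligned}\Phi_{2M}(K)-\Phi_{2M}(K')&\le J-J'+2M\Delta\beta\le M\Delta\beta+\tfrac12M|\Delta\beta|+C_b\\&\le\tfrac32M(\beta^*-\beta)+C_b\le4C_b.\end{aligned}$$

This proves (17).

*Step 2: progress at a fixed cap.* Call a maximal run of indices with the same cap $M$ a *stage*. Lemmas 3(2) and 6 show that, under either rule and whenever $k$ and $k+1$ lie in the same stage,

$$\phi_k-\phi_{k+1}\ge\begin{cases}cM^{-2}\min\{1,e_k^2\},&p=2,\\ cM^{-1}e_{k+1}^2,&p=1.\end{cases} \tag{18}$$

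By (17), the total decrease during a stage is at most $\Gamma$. If $\beta_k<\beta^\circ$ and $k$ is not the last index of its stage, then $r_k>1$, and so $e_k^2\ge c$. Each stage therefore contains at most $CM^p$ indices with $\beta_k<\beta^\circ$.

At an index with $\beta_k=\beta^\circ$, put $v_k=J(K_k,\beta^\circ)-J^*(\beta^\circ)$. Within a stage, $v_k$ differs from $\phi_k$ by a constant. By (17) and Lemma 4, $0\le v_k\le C\min\{1,e_k^2\}$. By (18) and the monotonicity of $\phi_k$, the value $v_k$ shrinks by a factor $1-cM^{-p}$ from one such index of the stage to the next. So at most $CM^p\log(2/\varepsilon)$ of them have $v_k>\varepsilon$.

*Step 3: parts (a) and (b).* Let $\lambda<\lambda^*$. If the cap is doubled at iteration $k$, then (14) gives

$$M_k\delta\beta^*\le M_k(\beta^*-\beta_k)\le2C_b.$$

Hence $M_k\le C/\delta$ for all $k$, and the sum of $M^p$ over all stages is at most $C\delta^{-p}$. Step 2 now gives the counts in (a), with $v_k$ in place of the team gap.

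After some $k_0$, the cap is constant and $\beta_k=\beta^\circ$. Thus $v_k\le\Gamma(1-c\delta^p)^{k-k_0}$, and $e_k\to0$ by (18). By Lemma 3(3), the iterates have a limit point $(K^*,\beta^\circ)\in\Omega_a$ with $E=0$. At this point, (11) and (12) give, for every admissible $(K',\beta^\circ)$,

$$J(K',\beta^\circ)-J(K^*,\beta^\circ)\ge\mathcal B\ge c\,\|(K'-K^*)X'\|_F^2,$$

because $\Lambda\succeq PVP\succeq cI$. So $K^*$ is the unique minimizer, and $\|K_k-K^*\|_F^2\le Cv_k$ since $X_k\succeq I/a$.

Each block of $K^*$ minimizes its own block cost, and the weights in (5) lie in $(0,1]$. Hence $\boldsymbol\theta^*$ is the unique optimal admissible strategy, and the team gap is at most $v_k$. This proves (a) and (b).

*Step 4: part (c).* Let $\lambda\ge\lambda^*$. Every index has $\beta_k<\beta^*\le\beta^\circ$, so Step 2 gives $k\le CM_k^p$. It remains to show that $\beta^*-\beta_k\le C/M$, where $M=M_k$.

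Put $\tilde\beta=\beta^*-2C_b/M$. If $\tilde\beta<0$, then $M\le C$, and the bound follows from $\beta_k\ge-b$. Otherwise, Step 3 applied with target $\tilde\beta$ provides an admissible pair $(\tilde K,\tilde\beta)$ with $E=0$. By (14), its sensitivity satisfies $\tilde m\le M/2$. Then (11) and (17) give

$$\tilde m(\beta_k-\tilde\beta)\le J(K_k,\beta_k)-J(\tilde K,\tilde\beta)\le M(\beta_k-\tilde\beta)+\Gamma.$$

Hence $\tilde\beta-\beta_k\le2\Gamma/M$, as required. ∎

**Remark 1.** The condition $E=0$ means $K^*=H^{-1}B^\top N^{-1}A$, and (3) then becomes the deep Riccati equation. So $\boldsymbol\theta^*$ is the strategy shown in [2] and [1, Theorem 1] to be optimal among all strategies that use local and deep states.

When $\lambda/n$ is small and the initial strategy is stabilizing, the risk factor need never be lowered. This recovers [1, Theorem 2].

**Corollary 1.** Let $A_{K_1}$ be stable. If $\lambda/n$ and the constant step size $\eta$ are small enough, then the iteration $K_{k+1}=K_k-\eta D_k$, with $D_k$ evaluated at $\beta^\circ$, converges linearly to $K^*$.

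*Proof.* Let $\ell=J(K_1,0)+1$. By (9), the pairs with $\beta\ge-1$ and $J\le\ell$ lie in some $\Omega_a$. Take $\zeta$ from Lemma 3(4), so that $m$ and $G$ are bounded on $\Omega_a\cap\{|\beta|\le\zeta\}$. Choose $M$ larger than both $\ell/\zeta$ and this bound on $m$. Let $\beta^\circ\le\zeta$ be so small that $J(K_1,\beta^\circ)\le\ell$.

The condition $\Phi_M(K)+M\beta^\circ\le\ell$ implies $J(K,\beta(K,M))\le\ell$ and $|\beta(K,M)|\le\zeta$. It thus gives $m<M$, and so $\beta(K,M)=\beta^\circ$. The condition holds at $K_1$, and Lemma 6 preserves it for small $\eta$. Lemmas 4 and 6 give the linear rate as in Steps 2 and 3. ∎

## IV. Main Results for Problem 2

Consider one sub-population of any size $n$, with one feature, $\alpha^{i,1}=\mu=1$, no coupling terms, and

$$A(1)=0,\qquad B(1)=\mathrm{diag}(1,0),\qquad Q(1)=\mathrm{diag}(1,\tfrac12),\qquad R(1)=\Sigma_w(1)=I_2.$$

Every block of the reduced model has these data. Since $P\succeq Q$, admissibility requires $\beta<1$. For every $\beta<1$, the gain $K=0$ is admissible and has $E=0$. Hence $\lambda^*=n/2$ and $K^*=0$.

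**Theorem 2.** In this team, let $0<\delta\le\frac18$ and $p\in\{1,2\}$. Consider any iteration $K_{k+1}=K_k-\eta_kD_k$, where $D_k$ is evaluated at an admissible pair $(K_k,\beta_k)$, where $\beta_k=2\lambda/n$ for all large $k$, and where $\eta_k\ge0$ has a finite limit. Suppose that $K_k\to K^*$, that $\theta_1(0)$ is diagonal, and that neither diagonal entry of $\theta_k(0)$ ever equals zero. Then

$$\liminf_{\varepsilon\downarrow0}\frac{\#\{k:\ J_{n,\lambda}(\boldsymbol\theta_k)-J_{n,\lambda}(\boldsymbol\theta^*)>\varepsilon\}}{\log(1/\varepsilon)}\ \ge\ \frac{\delta^{-p}}{16}.$$

*Proof.* We work in block $0$, where all matrices stay diagonal. Since $A=0$, we have $E=HK$. The entries of $\theta_k(0)=\mathrm{diag}(\kappa_{1,k},\kappa_{2,k})$ therefore obey

$$\kappa_{i,k+1}=(1-\eta_kq_{i,k})\kappa_{i,k},\qquad q_{i,k}=2(H_k)_{ii}\,(\Sigma_k)_{ii}^{\,p-1}.$$

At $K=0$ and $\beta=1-\delta$, we have $H=\mathrm{diag}(1+1/\delta,\,1)$ and $\Sigma=\mathrm{diag}(1/\delta,\,2/(1+\delta))$. So $q_{i,k}\to q_i$, with $q_1>2\delta^{-p}$ and $q_2\le4$.

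Let $\eta_\infty=\lim\eta_k$. The nonzero sequence $\kappa_{1,k}$ tends to zero, which forces $|1-\eta_\infty q_1|\le1$. Hence $\eta_\infty\le\delta^p$, and

$$\lim_{k\to\infty}\frac1k\log\kappa_{2,k}^2\ge2\log(1-4\delta^p)\ge-16\delta^p.$$

Finally, $P\succeq Q+K^\top K$, and the gradient of (4) with respect to $P$ is $V\succeq I$. By (5), the team gap is at least $\kappa_{2,k}^2/n$ for all large $k$. The claim follows. ∎

**Remark 2.** The nonvanishing condition only excludes exact termination of an entry. Theorem 2 covers constant step sizes. It also covers Algorithm 1 from $K_1=I$ under Rule B, for all $\eta$ below a threshold independent of $\delta$. In that case $\eta_k$ converges, and Lemma 3(2) gives $\eta_kq_{i,k}\le C\eta<1$. Hence neither exponent in Theorem 1(a) can be reduced. We make no claim about momentum methods or about step sizes without a limit.

## V. Example

Consider one sub-population without coupling, with $A(1)=2$ and $B(1)=Q(1)=R(1)=\Sigma_w(1)=\mu(1)=1$. A scalar gain $\theta$ is stabilizing exactly when $1<\theta<3$. Lemma 1 then gives $\beta_c(\theta)=(1-|2-\theta|)^2/(1+\theta^2)$. This is largest at $\theta=2$, so $\lambda^*=n/10$. As $\lambda\uparrow\lambda^*$, the admissible gains shrink to that single point.

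The gain $\theta=0$ has infinite cost for every $\lambda\ge0$, so the iterations of [1] are undefined there. At $\beta=-1$, however, (3) gives $P=2+\sqrt5$, a block cost of $\log(3+\sqrt5)$, and $E=-(1+\sqrt5)/2$. Both descent directions thus point toward the stabilizing interval. By Theorem 1, Algorithm 1 converges from this gain for every $0\le\lambda<n/10$.

## VI. Implementation

- **Cost of an iteration.** Evaluating $J$, $G$, $m$ and $r$ at one pair takes one Riccati equation and one Lyapunov equation per block. Their sizes do not depend on $n$.
- **Choice of the risk factor.** If $(K_k,\beta^\circ)$ is admissible and $m\le M_k$ there, then $\beta_k=\beta^\circ$. Otherwise $\beta_k$ solves the monotone scalar equation $m=M_k$. Below breakdown, this occurs at most $C\delta^{-p}$ times, whatever the accuracy sought. Neither $\lambda^*$ nor $\delta$ has to be known.
- **Scope.** The guarantees are model-based and treat these equations as solved exactly. The constants depend on the dimension $d$ and on the initial gain, and we have not made that dependence explicit.

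## VII. Conclusions

With an adaptive risk factor, policy gradient and natural policy gradient descent solve risk-sensitive deep structured teams from every initial strategy, for every population size and every risk factor below breakdown. Their iteration counts scale as $\delta^{-2}$ and $\delta^{-1}$, and these orders cannot be improved with convergent step sizes. When the requested risk factor is infeasible, the same algorithms locate the breakdown value. It remains open whether these orders persist when the gradients are estimated from trajectories.
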